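# Long-Time Error Analysis of Block Time Marching with Hidden-Layer Concatenated Physics Informed Neural Networks: Quasi-Optimality and Instability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block time marching trains one network on each time window and passes its final state to the next window. We study whether the resulting error is controlled by how well networks approximate the exact solution on single windows. For parabolic equations we prove that it is, once the network has a fixed number of spare nodes connected to its output. This number is independent of the time horizon, the accuracy and the rest of the architecture. For the Dirichlet heat and Burgers' equations the estimate is uniform in time. For the two-dimensional Navier–Stokes equations its growth rate is arbitrarily close to that of the linearized flow. Two lower bounds delimit this result. First, for every architecture with standard activations and at least four first-layer nodes, there is a strictly dissipative heat equation on which perfect training nearly doubles the error in every block. The factor two is sharp. Second, for the constant-coefficient wave and Klein–Gordon equations, marching with sine networks is exponentially unstable however many nodes are added. Finally, for linear problems, drawing the width at random in each block reduces the factor two to $1+O(\log m/m)$, where $m$ is the largest widening factor used.

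*Keywords:* physics informed neural network; block time marching; hidden-layer concatenation; quasi-optimality; long-time stability

## 1. Introduction

Physics informed neural networks (PINNs) approximate the solution of a partial differential equation (PDE) by minimizing its residuals [1]. They are hard to train on long time intervals. The usual remedy is to divide the interval into blocks and solve on each block in turn. This is called block time marching (BTM) in [2], and it appears under other names in [3, 4].

On a single space-time domain the theory is well developed. Stability of the PDE bounds the error by the loss, and approximation theory bounds the least possible loss [5, 6, 7]. For sequential schemes, the estimates in [8, 9, 10] involve the residuals or defects met along the computed trajectory. Bounds in terms of the approximability of the exact solution are harder to obtain. For low-rank matrices such bounds are proved in [11], using the non-expansiveness of soft thresholding.

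The closest work is that of Qian, Zhang and Dong [12]. They combine time marching with the hidden-layer concatenated networks of [13], in which every hidden node feeds the output. They identify the regularity of the inherited initial data as an obstacle to analyzing BTM, and study instead an extended scheme that also fits all earlier interface states. They bound its error by the attained losses, with a constant that more than doubles in each block. They also construct networks with small losses, but these need not be the networks that marching produces. In marching, each network has to reproduce the error of its predecessor in addition to the solution.

This leaves the following question:

- If the exact solution is well approximated on each block and each block is trained well, does the original BTM scheme remain accurate over long times?

The answer depends on the type of the equation.

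1. **Parabolic equations.** The answer is yes, with a fixed number of spare nodes (Theorems 3.1 and 4.1). The depth, the block length and the loss weight are arbitrary. The activations need only be smooth, with the first one non-polynomial. Training may miss the optimal loss by any fixed factor.
2. **The spare nodes must depend on the equation.** Every architecture as in the abstract fails on some dissipative heat equation, at a rate arbitrarily close to the worst possible (Theorem 3.2).
3. **Hyperbolic equations.** The answer is no, even for one fixed equation and any number of spare nodes (Theorem 5.1). Random widths restore linear error growth over $l$ blocks, with a widening factor $O(l\log l)$ (Theorem 5.2).

To our knowledge, the first of these is the first a priori estimate, uniform in the number of blocks, for marching with trained hidden layers.

The key to the parabolic estimate is that the loss measures the inherited error in $L^2$, while the equation delivers that error in $H^1$. A fixed finite set of nodes can therefore carry all but a small fraction of it through the next block. Concatenation lets these nodes be added without disturbing the rest of the network. This use of compactness is in the spirit of Schatz's argument for Galerkin methods [14] and of determining modes [15]. The lower bounds come from the non-convexity of network classes, for which we adapt an argument of Petersen, Raslan and Voigtlaender [16].

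Section 2 describes the networks and the scheme. Sections 3–5 state the results for each type of equation, and Section 6 discusses their scope. The appendix (Section 7) contains the auxiliary results and all proofs.

## 2. Hidden-Layer Concatenated Networks and Block Time Marching

### 2.1. Generic PDE

We consider $\mathcal Pu=f$ on $D\times(0,\infty)$ with $u(0)$ given. Here $D$ is either the torus $(\mathbb R/2\pi\mathbb Z)^d$ or a smooth bounded domain with homogeneous Dirichlet conditions. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2(D)$ norm and inner product, normalized so that $\|1\|=1$. The spaces $H^1$ and $H^2$ are understood to include the boundary condition.

Fix a block length $h>0$ and put $t_i=ih$. We identify block $i$, namely $[t_{i-1},t_i]$, with $[0,h]$ when convenient. For parabolic problems we use
$$X=H^1(0,h;L^2)\cap L^2(0,h;H^2)\subset C([0,h];H^1),\qquad Y=L^2(0,h;L^2),$$
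and assume that $u\in X$ on each block.

### 2.2. Hidden-Layer Concatenated Networks

The boundary conditions are built into the networks. On the torus let $\iota(x)=(\cos x_j,\sin x_j)_{j\le d}$ and $\omega=1$. In the Dirichlet case let $\iota(x)=x$, and let $\omega$ be smooth and positive in $D$, with $\omega=0$ and $\nabla\omega\ne0$ on $\partial D$.

For hidden widths $\mathbf n=(n_1,\dots,n_L)$, $L\geq1$, the class $\mathcal N(\mathbf n)$ consists of the functions
$$v=\omega\Big(b_0+\sum_{k=1}^L M_kz_k\Big),\qquad z_0=(\iota(x),t),\qquad z_k=\sigma_k(A_kz_{k-1}+b_k)\in\mathbb R^{n_k},$$
with arbitrary real parameters. The activations $\sigma_k$ are smooth, and $\sigma=\sigma_1$ is not a polynomial.

Write $\mathbf n\oplus n=(n_1+n,n_2,\dots,n_L)$. If $Z$ is spanned by at most $n$ first-layer nodes $\omega\,\sigma(k\cdot\iota(x)+k_0t+b)$, then concatenation gives
$$\mathcal N(\mathbf n)+Z\subset\mathcal N(\mathbf n\oplus n).\tag{2.1}$$

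### 2.3. Block Time Marching

Let $g_0=u(0)$ and fix a weight $W>0$. The loss on block $i$ is
$$\mathcal E_i(v)^2=\|v(t_{i-1})-g_{i-1}\|^2+W\|\mathcal Pv-f\|_Y^2 .\tag{2.2}$$

**Definition 2.1.** Let $K\ge1$ and $\eta\ge0$. A *$(K,\eta)$-marching sequence* in a class $\mathcal N$ is a sequence $v_i\in\mathcal N$ with
$$\mathcal E_i(v_i)\le K\inf_{v\in\mathcal N}\mathcal E_i(v)+\eta,\qquad g_i=v_i(t_i).$$

The tolerances account for inexact optimization and quadrature. Such sequences exist whenever $\eta>0$. We compare them with the best approximation error
$$\varepsilon(\mathbf n)=\sup_i\ \inf_{v\in\mathcal N(\mathbf n)}\|u-v\|_{X(\text{block }i)} ,$$
which involves only the exact solution. On a finite horizon the supremum is taken over the blocks computed.

For a linear operator $\mathcal P$ we also use
$$\|w\|_*^2=\|w(0)\|^2+W\|\mathcal Pw\|_Y^2,$$
and denote by $\hat\varepsilon$ the corresponding best approximation error. Suppose that
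$$\|w(h)\|\le\varrho\|w\|_*\quad\text{on every block.}\tag{2.3}$$
Put $e_i=\|g_i-u(t_i)\|$. Since $\mathcal E_i(u)=e_{i-1}$, the triangle inequality gives
$$e_i\le\varrho\big(\mathcal E_i(v_i)+e_{i-1}\big)\le\varrho\big((K+1)e_{i-1}+K\hat\varepsilon+\eta\big).\tag{2.4}$$
Even for $\varrho=K=1$, this allows the error to double in each block.

## 3. Block Time Marching for the Heat Equation

### 3.1. Heat Equation

Let
$$\mathcal Pu=u_t-\nu\Delta u+b\cdot\nabla u+cu,\qquad\nu>0,\tag{3.1}$$
where $b(x,t)$ and $c(x,t)$ have $C^1$ norm at most $M$ on each closed block. Let $U_i$ be the solution operator of the homogeneous equation across block $i$. Choose $C_0,\rho>0$ and $\rho_*$ such that
$$\|U_i\cdots U_{j+1}\|_{L^2\to L^2}\le C_0\rho^{\,i-j}\quad(0\le j\le i),\qquad \rho_*>\rho,\quad\rho_*\ge1.\tag{3.2}$$
For an exponentially stable equation, such as the Dirichlet heat equation, one can take $\rho_*=1$.

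### 3.2. Error Analysis

**Theorem 3.1.** For every $h,W>0$ and $K\ge1$ there are $n_*\in\mathbb N$ and $C>0$ with the following property. For every architecture $\mathbf n$, every $n\ge n_*$, every solution $u$ and every $(K,\eta)$-marching sequence in $\mathcal N(\mathbf n\oplus n)$,
$$\mathcal E_i(v_i)+\max_{t_{i-1}\le t\le t_i}\|v_i(t)-u(t)\|\le C\rho_*^{\,i}\big(\varepsilon(\mathbf n)+\eta\big)\qquad\text{for all } i\ge1.\tag{3.3}$$
The numbers $n_*$ and $C$ depend only on $D,\omega,\sigma,\nu,M,C_0,\rho,\rho_*,h,W$ and $K$.

For exponentially stable equations this is a Céa lemma on the whole half-line $t\ge0$. Any single-block approximation rate, for example those in [6], becomes an all-time error rate if $u$ satisfies its hypotheses uniformly over the blocks.

The next theorem shows that the dependence of $n_*$ on the equation cannot be removed. It uses the following hypothesis.

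**(ND)** The time-independent members of $\mathcal N(\mathbf n)$ are not dense in $H^2(D)$.

By Lemma 7.4, (ND) holds for every architecture built from the tanh, logistic, softplus, swish and Gaussian activations.

**Theorem 3.2.** Let $D$ be the torus, let $n_1\ge4$, and assume (ND). Let $\gamma,W,h>0$ and $q$ satisfy
$$2\gamma W\ge1,\qquad\kappa:=W\gamma^2h\le\tfrac14,\qquad\tfrac32<q<\frac2{1+\kappa}.$$
Then there exist

- numbers $\nu,r>0$,
- a continuous potential $V(x,t)$, $h$-periodic in time and smooth on each closed block, with $-\Delta+V(\cdot,t)\ge0$ for all $t$,
- a network $y$ with four hidden nodes and $y(0)=y(h)=0$,

such that the following holds for every $\epsilon>0$. Put $\bar u(t)=\epsilon q^iy(t-t_{i-1})$ on block $i$, and let $u$ solve
$$\mathcal Pu:=u_t+\nu(-\Delta+V)u+\gamma u=\mathcal P\bar u,\qquad u(0)=\epsilon.\tag{3.4}$$
Then $\|u(t)-\bar u(t)\|\le\epsilon e^{-\gamma t}$ and $\varepsilon(\mathbf n)\le C\epsilon$, with $C$ independent of $\epsilon$. Nevertheless, every $(1+r,r\epsilon)$-marching sequence in $\mathcal N(\mathbf n)$ satisfies
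$$\|v_i(t_i)-u(t_i)\|\ge\big(\tfrac12q^i-1\big)\epsilon\qquad\text{for all }i\geq1.$$
Moreover, $\sup|y|$ can be taken arbitrarily small.

Take $\epsilon=q^{-l}$. The solution is then small on $l$ blocks and lies within $q^{-l}$ of a four-node network on each of them. Yet the final error is at least $\frac12-q^{-l}$.

**Remark 3.3.** For (3.4), Duhamel's formula and the Cauchy–Schwarz inequality give (2.3) with
$$\varrho^2=e^{-2\gamma h}+\frac{1-e^{-2\gamma h}}{2\gamma W}\le1.\tag{3.5}$$
By (2.4), exact training cannot amplify the error by more than two per block. With $\gamma=W=1$, Theorem 3.2 attains factors arbitrarily close to $2/(1+h)$. The factor two is therefore sharp. The attained losses also grow in this example, so a posteriori estimates are not contradicted.

## 4. Block Time Marching for the Burgers' and Navier–Stokes Equations

### 4.1. Burgers' and Navier–Stokes Equations

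We treat
$$\mathcal Pu=u_t-\nu\Delta u+\Pi(u\cdot\nabla u)\tag{4.1}$$
in two settings.

For the Burgers' equation, $D=(0,1)$ with Dirichlet conditions and $\Pi$ is the identity.

For the Navier–Stokes equations, $D$ is the two-dimensional torus. All spaces consist of divergence-free fields of zero mean, and $\Pi$ is the orthogonal projection onto such fields. The network represents a stream function, so $\mathcal N(\mathbf n)$ is replaced by $\nabla^\perp\mathcal N(\mathbf n)$.

Assume that $u$ has $C^2$ norm at most $M$ on each closed block. The linearized operator is
$$\mathcal Lw=w_t-\nu\Delta w+\Pi(u\cdot\nabla w+w\cdot\nabla u).$$
Let $U_i$ be its solution operator across block $i$, and choose $C_0,\rho,\rho_*$ as in (3.2).

### 4.2. Error Analysis

**Theorem 4.1.** For both equations there are $n_*$, $C$ and $c_*>0$, with the dependence stated in Theorem 3.1, such that the following holds. For every $\mathbf n$ and $n\ge n_*$, every $(K,\eta)$-marching sequence in $\mathcal N(\mathbf n\oplus n)$ satisfies (3.3) for all $i$ with
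$$\rho_*^{\,i}\big(\varepsilon(\mathbf n)+\eta\big)\le c_*.$$
For the Burgers' equation one can take $\rho_*=1$ for every $\nu>0$ and $M$. The estimate is then uniform in time.

For an unstable flow, perturbations grow under the PDE itself. The theorem says that marching adds an arbitrarily small amount to the uniform growth rate (3.2).

## 5. Block Time Marching for the Wave and Klein–Gordon Equations

### 5.1. Wave and Klein–Gordon Equations

Let $D$ be the torus, $\mu\ge0$, and
$$\mathcal Pu=u_{tt}-\Delta u+\mu^2u.\tag{5.1}$$
The state passed between blocks is now $(v,v_t)$. In (2.2), (2.3), $\|\cdot\|_*$ and $e_i$, states are measured by the energy
$$\|w(t)\|_E^2=\|\nabla w\|^2+\mu^2\|w\|^2+\|w_t\|^2.$$
The energy inequality $\|w(h)\|_E\le\|w(0)\|_E+\sqrt h\,\|\mathcal Pw\|_Y$ gives (2.3) with $\varrho^2=1+h/W$.

For $d=1$, let $\mathcal S_n$ be the class of periodic sine networks
$$\sum_{j=1}^nc_j\sin(k_jx+\tau_jt+b_j),\qquad k_j\in\{1,2,\dots\},\quad c_j,\tau_j,b_j\in\mathbb R,$$
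with all parameters trained.

### 5.2. Error Analysis

**Theorem 5.1.** Let $d=1$, $\mu\ge0$, $h,W,\epsilon>0$ and $n\ge4$. There is a solution $u=\bar u+u^0$, with a blockwise smooth source, such that $\bar u\in\mathcal S_4$ on each block and $u^0$ is a free wave with $\|u^0\|_E=\epsilon$. For this solution, each successive loss has a unique minimizing function in $\mathcal S_n$, and these minimizers satisfy
$$e_l\ge\Big(2^{\,l/(8(n-3))}-1\Big)\epsilon,\qquad l=8,16,24,\dots$$

Thus the analogue of Theorem 3.1 is false for the wave equation: four nodes give accuracy $\epsilon$ on every block, but no number of further nodes prevents exponential growth.

The exponent does not depend on $W$, so the growth comes from the nonlinearity of the class. Indeed, on a linear trial space minimization is an orthogonal projection, and $e_i^2\le\varrho^2(e_{i-1}^2+\hat\varepsilon^2)$. With $W=lh$ this gives $e_l\le2\sqrt l\,\hat\varepsilon$.

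Both counterexamples use knowledge of the width. Choosing the width at random gives an estimate that requires no smoothing.

**Theorem 5.2.** Let $\mathcal P$ be linear and satisfy (2.3). Let $\hat\varepsilon$ be the best approximation error of $\mathcal N(\mathbf n)$. On each block draw $J$ uniformly from $\{1,\dots,m\}$, independently of the past, and train in $\mathcal N(J\mathbf n)$ with tolerances $(K,\eta)$. Then
$$\mathbb E\,e_i\le\varrho KK_m\,\mathbb E\,e_{i-1}+\varrho\big((KK_m+1)\hat\varepsilon+(m+1)\eta\big),$$
where
$$K_m=\Big(1+\frac1m\Big)\Big(1+\frac{\log_2(m+1)}m\Big).$$
In particular:

(a) For (5.1) with $W=lh$, $K=1$ and $m\ge l\log_2(m+1)$, we have $\mathbb E\,e_l\le Cl(\hat\varepsilon+m\eta)$ with an absolute constant $C$.

(b) If $\varrho K<1$, there are $m$ and $C$, depending only on $\varrho$ and $K$, such that $\sup_i\mathbb E\,e_i\le C(\hat\varepsilon+\eta)$.

By (3.5), part (b) applies to the equations of Theorem 3.2 when $2\gamma W>1$ and $K$ is close to one, with constants independent of $\nu$ and $V$.

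## 6. Concluding Remarks

For the parabolic equations considered here, the original marching scheme needs no memory of earlier blocks. A fixed number of spare nodes suffices for quasi-optimality. When the network is too small for the equation, or when the equation does not smooth, exponential error growth can occur even with perfect training.

The results have the following limits.

- They assume that training meets the tolerances of Definition 2.1. They do not show that a particular optimizer does so.
- Boundary conditions are imposed exactly.
- The number $n_*$ is obtained by compactness, and we give no practical value for it.
- The equation in Theorem 3.2 is stiff and depends on the architecture.
- Theorem 5.1 concerns sine networks. We have not decided whether deep tanh networks are unstable for the constant-coefficient wave equation.

## 7. Appendix: Auxiliary Results and Proofs of the Theorems

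### 7.1. Auxiliary Results

For (3.1) and (4.1), write $\mathcal P(u+w)-\mathcal Pu=\mathcal Lw+Q(w)$. In the linear case $\mathcal L=\mathcal P$ and $Q=0$, and we set $\chi=0$. Otherwise $Q(w)=\Pi(w\cdot\nabla w)$, and we set $\chi=1$.

We use standard $L^2$ maximal regularity: on each block, $w\mapsto(w(0),\mathcal Lw)$ is an isomorphism from $X$ onto $H^1\times Y$, with bounds depending only on $D,\nu,M,h$.

**Lemma 7.1.** For every $\theta\in(0,1]$ there is a space $Z$, spanned by finitely many first-layer nodes in local time, with the following property. For every block and every $g\in H^1$, some $z\in Z$ satisfies
$$\|z(0)-g\|+\|\mathcal Lz\|_Y\le\theta\|g\|_{H^1},\qquad\|z\|_X\le C\|g\|_{H^1}.$$
Here $C$ is independent of $\theta$, and $Z$ depends on the lower-order coefficients of $\mathcal L$ only through $M$.

*Proof.* We first show that the nodes span a dense subspace of $X$. Differentiate $\omega\,\sigma(k\cdot\iota+k_0t+b)$ in $(k,k_0)$ at zero. No derivative of $\sigma$ vanishes identically, so the closed span contains $\omega P(\iota(x),t)$ for every polynomial $P$. Products of Laplacian eigenfunctions and polynomials in $t$ span a dense subspace of $X$. On the torus these products already have the required form. In the Dirichlet case an eigenfunction divided by $\omega$ is smooth on $\overline D$, and hence is a $C^2$ limit of polynomials. For Navier–Stokes, apply $\nabla^\perp$ throughout.

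Choose a finite-rank spectral projection $P_\theta$ of the Laplacian with $\|g-P_\theta g\|\le\frac\theta2\|g\|_{H^1}$. Consider all solutions of
$$\mathcal Lw=0,\qquad w(0)=P_\theta g,\qquad\|g\|_{H^1}\le1,$$
as the coefficients range over those allowed by $M$. The initial values form a bounded finite-dimensional set. The coefficients are precompact in $L^\infty$ by the Arzelà–Ascoli theorem. By maximal regularity, $w\in X$ depends Lipschitz continuously on both. The solutions therefore form a precompact subset of $X$, bounded independently of $\theta$.

By density, finitely many nodes approximate this whole set to any prescribed accuracy in $X$. Choose the accuracy small enough, and extend to all $g$ by homogeneity. ∎

**Lemma 7.2.** Let $w\in X$ on block $i$, and put $R=\mathcal Lw+Q(w)$ and $s=\|w(0)\|+\|R\|_Y$. Then $\|Q(w)\|_Y\le C\chi\|w\|_X^2$. If $\chi s\le1$, then also
$$\max_t\|w(t)\|+\|w(h)\|_{H^1}\le Cs,\qquad\|w(h)-U_iw(0)\|\le C\big(\|R\|_Y+\chi s^2\big).$$

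*Proof.* We treat $\chi=1$. For $\chi=0$, omit the terms arising from $Q$.

In dimensions one and two, $\|w\|_{L^4}^2\le C\|w\|\|w\|_{H^1}$. With the Poincaré inequality this gives
$$\|Q(w)\|\le C\|w\|^{1/2}\|\nabla w\|\,\|\Delta w\|^{1/2},$$
which implies the first claim.

Since $\langle Q(w),w\rangle=0$, the energy estimate yields
$$\max_t\|w\|^2+\int_0^h\|w\|_{H^1}^2\,dt\le Cs^2.$$
Testing with $-t\Delta w$ and using Young's inequality gives
$$\frac d{dt}\big(t\|\nabla w\|^2\big)\le C\big(\|w\|_{H^1}^2+\|R\|^2\big)+C\|w\|^2\|\nabla w\|^2\cdot t\|\nabla w\|^2 .$$
The integral of $\|w\|^2\|\nabla w\|^2$ is at most $Cs^4\le C$. Grönwall's inequality therefore gives $\|\nabla w(h)\|\le Cs$.

Finally, let $\mathcal L\tilde w=0$ with $\tilde w(0)=w(0)$. Then $\mathcal L(w-\tilde w)=R-Q(w)$, and $|\langle Q(w),\varphi\rangle|\le C\|w\|_{L^4}^2\|\nabla\varphi\|$. The energy estimate gives
$$\|(w-\tilde w)(h)\|^2\le C\Big(\|R\|_Y^2+\int_0^h\|w\|_{L^4}^4\,dt\Big)\le C\big(\|R\|_Y^2+s^4\big).\qquad∎$$

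**Lemma 7.3.** For the Burgers' equation, (3.2) holds with some $\rho<1$ and $C_0$ depending only on $\nu,M,h$.

*Proof.* Let $w_t=\nu w_{xx}-(uw)_x$ with Dirichlet conditions. Put $\lambda=(M+1)/\nu$ and $\Psi(x)=1+e^\lambda-e^{\lambda x}$. Then $1\le\Psi\le e^\lambda$ and $\nu\Psi''+u\Psi'\le-\lambda$.

If $w\ge0$, then $w_x(0)\ge0\ge w_x(1)$, and integration by parts gives
$$\frac d{dt}\int\Psi w\le-\lambda e^{-\lambda}\int\Psi w.$$
The equation preserves positivity. Splitting the initial value into its positive and negative parts thus proves exponential decay in $L^1$ from any starting time.

Next,
$$\frac d{dt}\|w\|^2+\nu\|w_x\|^2\le\frac{M^2}{\nu}\|w\|^2,$$
and $\|w\|^2\le\tau\|w_x\|^2+C_\tau\|w\|_{L^1}^2$ for every $\tau>0$. Hence $\frac d{dt}\|w\|^2\le-\|w\|^2+C\|w\|_{L^1}^2$, which gives exponential decay in $L^2$. ∎

In the next two lemmas $D$ is the torus. Let $S$ be the set of time-independent members of $\mathcal N(\mathbf n)$, and let $\overline S$ be its closure in $H^2$. Both sets are invariant under scalar multiplication and under addition of constants. Every time slice of a network lies in $S$, since a fixed time can be absorbed into the first-layer biases.

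**Lemma 7.4.** Hypothesis (ND) holds if all activations are definable in $\mathbb R_{\rm an,exp}$, the real field with the exponential and the restricted analytic functions. This includes the tanh, logistic, softplus, swish and Gaussian functions.

*Proof.* The structure $\mathbb R_{\rm an,exp}$ is o-minimal [17]. In particular, the members of a definable family of subsets of $\mathbb R$ have a uniformly bounded number of connected components. Hence the functions $x_1\mapsto v(x_1,x')$ on $[0,2\pi]$ have a bounded number of sign changes, uniformly in $v\in S$ and $x'$.

If $\cos Nx_1$ belonged to $\overline S$, some sequence in $S$ would converge to it almost everywhere on almost every such line. This is impossible for large $N$. ∎

The following lemma is a variant of the non-convexity argument in [16].

**Lemma 7.5.** Under (ND) there are a smooth $\varphi\in\overline S$ and a function $\psi=c\,\sigma''(\xi)$, with $c\in\mathbb R$ and $\xi(x)=k\cdot\iota(x)+b$, such that
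$$\varphi+\lambda\psi\notin\overline S\qquad\text{for }0<\lambda\le1.\tag{7.1}$$

*Proof.* As in Lemma 7.1, functions of the form of $\psi$ span a dense subspace of $H^2$. Some finite sum $\psi_1+\dots+\psi_N$ of them therefore lies outside $\overline S$. Take $N$ minimal, so that $\varphi_0=\sum_{j<N}\psi_j\in\overline S$. Let
$$\lambda_0=\max\{\lambda\in[0,1]:\varphi_0+\lambda\psi_N\in\overline S\}<1.$$
Put $\varphi=\varphi_0+\lambda_0\psi_N$ and $\psi=(1-\lambda_0)\psi_N$. ∎

### 7.2. Proof of Theorems 3.1 and 4.1

Take $Z$ from Lemma 7.1, with $\theta$ to be chosen, and let $n_*$ be its number of nodes. The constants below do not depend on $\theta$. Fix $\bar\varepsilon>\varepsilon(\mathbf n)+\eta$. On block $i$, in local time, put
$$w_i=v_i-u,\qquad d_i=w_i(h),\qquad r_i=\mathcal E_i(v_i),\qquad s_i=\|w_i(0)\|+\|\mathcal Pv_i-f\|_Y,$$
with $d_0=0$ and $s_0=0$. Suppose that $\chi s_j\le1$ for $j<i$.

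*Step 1: bounding the loss.* Lemma 7.2 gives $\|d_{i-1}\|_{H^1}\le Cs_{i-1}$. Choose $v^*\in\mathcal N(\mathbf n)$ with $\|v^*-u\|_X\le\bar\varepsilon$. Let $z\in Z$ be given by Lemma 7.1 for $g=d_{i-1}$. By (2.1), $v^*+z$ belongs to the trial class. Its initial mismatch is
$$(v^*-u)(0)+z(0)-d_{i-1},$$
and its residual is
$$\mathcal L(v^*-u)+\mathcal Lz+Q(v^*-u+z).$$
Comparing $v_i$ with this network yields
$$r_i\le CF_i,\qquad F_i:=\bar\varepsilon+\theta s_{i-1}+\chi(\bar\varepsilon+s_{i-1})^2.\tag{7.2}$$

*Step 2: propagating the error.* Since $\|w_j(0)-d_{j-1}\|\le r_j$, we have $s_i\le\|d_{i-1}\|+Cr_i$. For $j<i$, Lemma 7.2 also gives
$$\|d_j-U_jd_{j-1}\|\le C(r_j+\chi s_j^2).$$
Sum these increments using (3.2), then apply (7.2) and $\chi s_j^2\le F_{j+1}$. For some $C_1\ge1$ we obtain
$$s_i\le C_1\sum_{j=1}^i\rho^{\,i-j}F_j.\tag{7.3}$$

*Step 3: induction.* Set
$$\Lambda=\frac{3C_1}{1-\rho/\rho_*},\qquad\theta=\frac1\Lambda.$$
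We claim that $s_i\le\Lambda\rho_*^i\bar\varepsilon$ whenever $4\chi\Lambda^2\rho_*^i\bar\varepsilon\le1$.

Assume the claim for smaller indices. Then $\chi s_j\le1$ for $j<i$, so Steps 1 and 2 apply. For $j\le i$,
$$F_j\le\rho_*^j\bar\varepsilon\,\big(1+\theta\Lambda+4\chi\Lambda^2\rho_*^i\bar\varepsilon\big)\le3\rho_*^j\bar\varepsilon.$$
Inserting this in (7.3) proves the claim.

Lemma 7.2 and (7.2) now give (3.3) as $\bar\varepsilon\downarrow\varepsilon(\mathbf n)+\eta$. In the nonlinear case take $c_*=1/(8\Lambda^2)$. The last assertion of Theorem 4.1 follows from Lemma 7.3. ∎

### 7.3. Proof of Theorem 3.2

We build an equation whose ground state points across the gap (7.1). Strong diffusion confines the error to this direction. The network must then either discard the inherited error or enlarge it, and enlarging it costs less.

*Step 1: construction.* Put $G(a)=\sqrt{(1-a)^2+\kappa}$. For $a\in[1/q,1]$, the hypotheses give $G(a)<a$ and $a+G(a)\le1+\sqrt\kappa<q$. Choose $r\in(0,\frac14]$ such that
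$$G(a)+6r<a,\qquad a+G(a)+5r\le q\qquad\text{for all }a\in[1/q,1].\tag{7.4}$$

Take $\varphi$ and $\psi=c\sigma''(\xi)$ from Lemma 7.5. For small $\delta>0$ define
$$y=\frac{rc}{\delta h^2}\Big[\sigma(\xi+\delta h)-\sigma(\xi+\delta t)-\sigma(\xi+\delta(h-t))+\sigma(\xi)\Big].$$
This four-node network vanishes at $t=0$ and $t=h$. The bracket equals $\int_0^{\delta t}\!\int_0^{\delta(h-t)}\sigma''(\xi+s+s')\,ds'ds$. Hence, with $p(t)=t(h-t)/h^2$,
$$y/\delta\to r\,p(t)\psi\quad\text{in }C^\infty\text{ as }\delta\to0.\tag{7.5}$$

Put
$$\phi=1+\delta\varphi-y,\qquad V=\frac{\Delta\phi}{\phi},\qquad B=-\Delta+V,\qquad\nu=\delta^{-2}.$$
The functions $\phi-1$, $\phi_t$, $V$ and $V_t$ are uniformly $O(\delta)$. Since $V(0)=V(h)$, the potential has a continuous periodic extension. Also
$$B\phi=0,\qquad\langle Bw,w\rangle=\|\phi\nabla(w/\phi)\|^2\ge0.$$
For small $\delta$, the min–max principle shows that the second eigenvalue of $B$ is at least $\frac12$. Thus, writing $w=\alpha\phi+\zeta$ with $\zeta\perp\phi$,
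$$\|\zeta\|^2\le2\langle Bw,w\rangle,\qquad\|\zeta\|_{H^2}\le C\|Bw\|.\tag{7.6}$$

*Step 2: one block.* Let $\mathcal G$ be the set of functions within $L^2$ distance $r$ of a constant in $[1/q,1]$. Write $\mathcal E_g$ for the functional (2.2) with initial datum $g$ and source $\mathcal Py$.

**Claim.** For all sufficiently small $\delta$, if $g\in\mathcal G$ and $v\in\mathcal N(\mathbf n)$ satisfy $\mathcal E_g(v)\le(1+r)\inf\mathcal E_g+r$, then $v(h)/q\in\mathcal G$.

Suppose that the claim fails along a sequence $\delta\to0$. Choose $a_\delta\in[1/q,1]$ with $\|g-a_\delta\|\le r$. Passing to a subsequence, we may assume $a_\delta\to a$.

The time-independent function $1+\delta\varphi=y+\phi$ is a limit of networks in $X$. Its residual is $\mathcal P\phi=\phi_t+\gamma\phi=\gamma+O(\delta)$. Therefore $\inf\mathcal E_g\le G(a)+r+o(1)$. With $w=v-y$ and $R=\mathcal Pw$, it follows that
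$$\big(\|w(0)-a\|^2+W\|R\|_Y^2\big)^{1/2}\le G(a)+5r+o(1).\tag{7.7}$$

Testing $w_t+\nu Bw+\gamma w=R$ with $w$ gives
$$\max_t\|w\|^2+\nu\int_0^h\langle Bw,w\rangle\,dt\le C,$$
with $C$ independent of $\delta$. Next test with $tBw$, using $\frac d{dt}\langle Bw,w\rangle=2\langle w_t,Bw\rangle+\langle V_tw,w\rangle$. This gives
$$h\langle Bw,w\rangle\big|_{t=h}+\nu\int_0^ht\|Bw\|^2dt\le\int_0^h\langle Bw,w\rangle\,dt+h\|V_t\|_\infty\|w\|_Y^2+\frac h\nu\|R\|_Y^2\le C\delta.$$
Decompose $w(t)=\alpha_\delta(t)\phi(t)+\zeta(t)$ as in (7.6). Then
$$\|\zeta(h)\|^2\le C\delta,\qquad\int_0^ht\,\|\zeta/\delta\|_{H^2}^2\,dt\le C\delta.\tag{7.8}$$

The function $m_\delta=\langle w,\phi\rangle=\alpha_\delta\|\phi\|^2$ satisfies
$$m_\delta'+\gamma m_\delta=\langle R,\phi\rangle+\langle w,\phi_t\rangle,$$
so it is bounded in $H^1(0,h)$. Along a subsequence it converges weakly in $H^1$, and uniformly, to a function $\alpha$. Then $\alpha_\delta\to\alpha$ uniformly as well. By (7.7) and weak lower semicontinuity,
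$$\Big((\alpha(0)-a)^2+W\int_0^h(\alpha'+\gamma\alpha)^2dt\Big)^{1/2}\le G(a)+5r.\tag{7.9}$$

We now use that $v$ is a network. For each $t$,
$$\frac{v(t)-\alpha_\delta(t)}\delta=\alpha_\delta\varphi+(1-\alpha_\delta)\frac y\delta+\frac\zeta\delta\in S.$$
By (7.5) and (7.8), passing to a further subsequence gives
$$\alpha(t)\varphi+(1-\alpha(t))\,r\,p(t)\psi\in\overline S$$
for almost every $t$, and hence for every $t$ by continuity.

If $r\le\alpha(t)<1$ for some $t\in(0,h)$, then division by $\alpha(t)$ contradicts (7.1). Since $\alpha$ is continuous, either $\alpha\le r$ on $[0,h]$ or $\alpha\ge1$ on $[0,h]$. In the first case (7.9) gives $a-r\le G(a)+5r$, contrary to (7.4). Thus $\alpha(h)\ge1$.

On the other hand,
$$\alpha(h)=e^{-\gamma h}a+e^{-\gamma h}(\alpha(0)-a)+\int_0^he^{-\gamma(h-t)}(\alpha'+\gamma\alpha)\,dt.$$
By the Cauchy–Schwarz inequality, (3.5), (7.9) and (7.4), we get $\alpha(h)\le a+G(a)+5r\le q$.

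Finally, $v(h)=w(h)\to\alpha(h)\in[1,q]$ in $L^2$, by (7.8). Hence $v(h)/q\in\mathcal G$ far enough along the subsequence. This contradiction proves the claim.

*Step 3: iteration.* Fix a small $\delta$. On block $i$, divide the network and the data by $\epsilon q^i$. The source becomes $\mathcal Py$, and the additive tolerance becomes at most $r$. Since $g_0/(\epsilon q)=1/q\in\mathcal G$, the claim gives $g_i/(\epsilon q^{i+1})\in\mathcal G$ for all $i$. Therefore
$$\|g_i\|\ge(1-qr)\,\epsilon q^i\ge\tfrac12\epsilon q^i.$$

The difference $u-\bar u$ solves the homogeneous equation with initial value $\epsilon$, so its norm is at most $\epsilon e^{-\gamma t}$. By Lemma 7.2 and maximal regularity, its $X$ norm is at most $C\epsilon$ on every block. Since $\bar u(t_i)=0$, the lower bound on the error follows. Lastly, $\sup|y|=O(\delta)$. ∎

### 7.4. Proof of Theorem 5.1

Let $\Omega_k=\sqrt{k^2+\mu^2}$ and $E_k=\Omega_k^{-1}\cos(kx+\Omega_kt)$. These free waves are orthonormal in energy. Put $N=n-3$.

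The loss is a sum over spatial wave numbers, and each node contributes to only one of them. We use two kinds of block, with local time $\tau\in[0,h]$. In both, the incoming state is that of a sum $\sum_{k\ge2}a_kE_k$.

*Insertion block.* Suppose that $N$ coefficients are nonzero and that $a_k=0$ for a given $k\ge2$. For $b\in\mathbb R$ use the source
$$\mathcal P\big(b\sin^2(\pi\tau/2h)\,E_k\big).$$
The function in parentheses needs three nodes. Its state is zero at $\tau=0$ and equals that of $bE_k$ at $\tau=h$. The exact solution of the block problem therefore lies in $\mathcal S_n$ and is the unique minimizer. The block adds $bE_k$ to the computed state.

*Deletion block.* Suppose that $N+1$ coefficients are nonzero, and that their smallest modulus $a$ is attained only once. Use the source $\mathcal P(\beta H)$, where
$$H=\sin^2(\pi\tau/h)\,E_1.$$
The function $H$ needs three nodes and has zero state at both ends of the block.

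Let $c_0$ be the $\|\cdot\|_*$ distance from $H$ to the sums of at most two nodes of wave number one. By translation invariance, $c_0$ is the same on every block. We show that $c_0>0$.

Sample the first spatial Fourier coefficient at $\tau=jh/4$, $0\le j\le4$, and form the $3\times3$ Hankel matrix of the samples. For two nodes this coefficient is a sum of two exponentials, so the determinant vanishes. For $H$, the samples are a sum of three nonzero geometric sequences, with the distinct ratios $e^{\mathrm i\Omega_1h/4}$ and $\pm\mathrm i\,e^{\mathrm i\Omega_1h/4}$. The Vandermonde factorization shows that the determinant is nonzero. The samples are continuous in $\|\cdot\|_*$ by the energy inequality, so $c_0>0$.

Take $\beta=2a/c_0$. Representing $\beta H$ and the $N$ largest waves exactly gives $\mathcal E_i=a$. Any network that does at least as well must use three or more nodes at wave number one. It then has at most $N$ nodes left, so it omits one of the $N+1$ waves altogether. This is compatible with $\mathcal E_i\le a$ only if the omitted wave is the smallest and every other wave number has zero loss. Thus the minimizer is unique, and the block deletes the smallest wave from the computed state.

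*The cycle.* Let $A_j=A_02^{j/N}$ and $k(j)=2+(j\bmod(N+1))$. Start from the state of
$$u^0=\sum_{j=0}^{N-1}A_jE_{k(j)},$$
with $A_0>0$ chosen so that $\|u^0\|_E=\epsilon$. Suppose that after $8p$ blocks the computed state is that of $\sum_{j=p}^{p+N-1}A_jE_{k(j)}$. The wave number $k=k(p+N)$ is then unoccupied. The next eight blocks are as follows.

- Three times in succession, insert $-\frac23A_pE_k$ and apply a deletion block. Each time the inserted wave is the smallest, and it is deleted.
- Insert $2A_pE_k=A_{p+N}E_k$ and apply a deletion block. This deletes $A_pE_{k(p)}$.

The computed state now has the same form with $p+1$ in place of $p$. After $8p$ blocks its energy norm is therefore $2^{p/N}\epsilon$.

Let $\bar u$ be the exact solution with these sources and zero initial data. On an insertion block it has the form $(b'+b\sin^2(\pi\tau/2h))E_k$. On a deletion block it has the form $b'E_k+\beta H$. Both belong to $\mathcal S_4$. The four inserted amplitudes sum to zero, so $\bar u$ has zero state after every cycle. At those times $u=\bar u+u^0$ has energy norm $\epsilon$. Hence $e_{8p}\ge(2^{p/N}-1)\epsilon$. ∎

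### 7.5. Proof of Theorem 5.2

The geometric step below, which improves an approximation by moving along a line toward a comparison point, is familiar from center-based clustering [18].

Condition on the earlier blocks. Identify a function $v$ with the Hilbert-space vector consisting of its initial state and $\sqrt W\,\mathcal Pv$, and denote the norm by $|\cdot|$. Let $z=(g_{i-1},\sqrt Wf)$. Then $\mathcal E_i(v)=|v-z|$.

Fix $v^*\in\mathcal N(\mathbf n)$ and put
$$b=|v^*-z|,\qquad\delta_j=\operatorname{dist}\big(z,\mathcal N(j\mathbf n)\big).$$
Then $b\ge\delta_1\ge\delta_2\ge\cdots$. Let $x_j$ be any permitted output for $J=j$, and put
$$r_j=|x_j-z|\le K\delta_j+\eta,\qquad D_j=|x_j-v^*|.$$
We claim that
$$\frac1m\sum_{j=1}^mD_j\le KK_mb+(m+1)\eta.\tag{7.10}$$

If $b=0$, then $D_j\le\eta$ and the claim holds. Assume $b>0$. The line through $x_j$ and $v^*$ lies in $\mathcal N((j+1)\mathbf n)$. Estimating the area of the triangle with vertices $z,x_j,v^*$ in two ways gives
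$$\delta_{j+1}D_j\le r_jb.$$
We also have $D_j\le b+r_j$. With $\theta=b/m$ and $a_j=\delta_j+\theta$, these inequalities imply
$$a_{j+1}D_j\le r_jb+\theta(b+r_j)\le(b+\theta)(Ka_j+\eta).$$
Moreover $(b+\theta)/a_{j+1}\le m+1$ and $D_j\le2Kb+\eta$. Hence
$$D_j\le K(b+\theta)\min\Big\{2,\frac{a_j}{a_{j+1}}\Big\}+(m+1)\eta.$$
For $x\ge1$ we have $\min\{2,x\}\le1+\log_2x$. The logarithms telescope, and $a_1/a_{m+1}\le m+1$. This proves (7.10).

Now
$$b\le e_{i-1}+\|v^*-u\|_*,\qquad e_i\le\varrho\big(D_J+\|v^*-u\|_*\big).$$
Average over $J$, take the infimum over $v^*$, and then take the expectation over the earlier blocks. This gives the stated recursion.

In case (a), $\varrho^2=1+1/l$ and $K_m\le(1+1/l)^2$, so $(\varrho K_m)^l\le e^{5/2}$. In case (b), choose $m$ with $\varrho KK_m<1$. Summing the recursion from $e_0=0$ proves both assertions. ∎
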